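# Minimal Spike Correlations and Attainable Motif Statistics in Excitatory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear response theory of identical excitatory neurons, the average spike count covariance depends on the wiring. We ask which wiring makes it smallest when the connection probability $p$ and the coupling strength are fixed, and we work in the limit of many cells. Whenever a stable wiring exists, the minimum is attained and every minimizer is layered. For $p\le(10+\sqrt2)/49\approx0.233$ the minimizer has two layers at every coupling strength, and the minimum has a closed form. For $p$ in an explicit, coupling-dependent interval around $1/2$, every minimizer has infinitely many layers, whose sizes decay geometrically. To second order in the coupling we find the minimum for every $p$. We also determine the closure of the set of diverging, converging and chain motif frequencies that networks attain, when these are normalized by $p(1-p)$ and $p$ is free to vary.

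## 1 Introduction

Two networks with the same cells and the same number of synapses can have very different levels of correlated activity. Hu, Trousdale, Josić and Shea-Brown [1] traced much of this difference to two motifs. In an excitatory network, an excess of diverging motifs or of chains raises the average covariance. Their resumming theory, extended in [2], estimates the covariance of a given network from such statistics.

Here we ask how far wiring alone can lower the covariance. **Among excitatory networks with a given connection probability and coupling strength, which is the least correlated?**

The two motifs compete. Chains become rare only if cells with many inputs have few outputs. This requires the out-degree to vary, which creates diverging motifs. The best compromise therefore depends on which combinations of motif frequencies can occur. The bounds on these frequencies in [1] are necessary but not sufficient. Theorem 1 supplies the missing ones, for frequencies normalized by $p(1-p)$ with $p$ free.

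We then minimize the average covariance of the homogeneous linear response model, in the limit of many cells.

- To second order in the coupling, we find the minimum for every $p$. For $3-\sqrt7\le p\le\sqrt7-2$ it is attained by a self-similar network whose layers shrink by the factor $(\sqrt7-1)/3$ (Propositions 2 and 3).
- With motifs of all orders included, every minimizer is layered, at any coupling for which a stable network exists (Theorem 4).
- At every coupling strength, minimizers have infinitely many layers when $p$ is close enough to $1/2$ (Theorem 5).
- For $p\le(10+\sqrt2)/49$, which includes the value $p=0.2$ used in [1], two layers are optimal at every coupling strength (Corollary 6).

Sec. 2 describes the model, Sec. 3 treats motif frequencies, and Sec. 4 treats the minimization problem. Related work is covered in the Discussion. The longer proofs are in the appendices.

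## 2 Network model and measure of correlation

### 2.1 Average covariance

Consider $N$ identical cells with adjacency matrix $\mathbf W^0$ and synaptic weight $w$. As in [1], self-connections are allowed. Linear response theory [1, 3] gives the long-window covariance matrix
$$
\tilde{\mathbf C}=\tilde C^0(\mathbf I-\tilde Aw\mathbf W^0)^{-1}(\mathbf I-\tilde Aw\mathbf W^{0T})^{-1}.
$$
Here $\tilde A$ is the response of a cell and $\tilde C^0$ is its uncoupled variance. We take this formula as our model. The coupling strength is $g=N\tilde Aw>0$. We measure correlation by
$$
S=N\langle\tilde{\mathbf C}\rangle/\tilde C^0,
$$
where $\langle\cdot\rangle$ averages all entries.

To treat all sizes together, we call any measurable $W:[0,1]^2\to[0,1]$ a *network*, with $W(x,y)$ the connection from $y$ to $x$. A finite network is a step function. We also write $W$ for the integral operator, and set
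$$
v=\sum_{n\ge0}(gW^T)^n1,\qquad S(W)=\int v^2=\sum_{n,m\ge0}g^{n+m}\mu_{n,m}. \tag{1}
$$
The numbers $\mu_{n,m}=\int (W^T)^n1\cdot(W^T)^m1\in[0,1]$ are the motif moments of [2].

A network is *stable* if $S<\infty$. In that case $v$ is bounded, since
$$
v(y)=1+g\int W(x,y)v(x)\,dx. \tag{2}
$$
Conversely, any bounded nonnegative solution of (2) satisfies $gW^Tv\le(1-1/\sup v)\,v$. The powers of $gW^T$ then decay geometrically on bounded functions, so this solution is the series in (1). The powers of $gW$ decay too, because
$$
\|(gW)^{n+1}f\|_\infty\le g\int|f|\,(gW^T)^n1 .
$$

For finite networks, stability means that $\tilde Aw\mathbf W^0$ has spectral radius below one, and the two definitions of $S$ agree. A regular network with $gp<1$ has $S=(1-gp)^{-2}$.

### 2.2 Layered networks

Divide $[0,1]$, up to a null set, into finitely or countably many intervals, called *layers*. In a *layered network*, each cell projects to every cell in the lower layers and to no cell in the higher layers. Each layer is one of two kinds:

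- *feedforward*, with $W=0$ inside it;
- *recurrent*, with $W=1$ inside it.

If the layers have sizes $s_j$, then
$$
2p-1=\sum_{\text{recurrent}}s_j^2-\sum_{\text{feedforward}}s_j^2. \tag{3}
$$
A network is layered *up to relabeling* if it has this form almost everywhere, with measurable sets in place of the intervals.

Our lower bounds hold for every finite stable network. They are approached as $N\to\infty$, with connection probability tending to $p$, by rounding the optimal layers to whole numbers of cells. Indeed, the rounded kernels converge in $L^2$, and hence in operator norm.

## 3 Attainable frequencies of second order motifs

Let $d^{\rm out}(y)=\int W(x,y)\,dx$ and $d^{\rm in}(x)=\int W(x,y)\,dy$. Both have mean $p$, and we assume $0<p<1$. The excess frequencies of diverging, converging and chain motifs are [1, 4]
$$
q_{\rm div}=\operatorname{var}(d^{\rm out}),\qquad q_{\rm con}=\operatorname{var}(d^{\rm in}),\qquad q_{\rm ch}=\operatorname{cov}(d^{\rm out},d^{\rm in}).
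$$
We use the normalization with which [1] compares model networks to cortical data,
$$
(D,C,H)=\frac{(q_{\rm div},q_{\rm con},q_{\rm ch})}{p(1-p)}.
$$
The constraints found in [1] are $0\le D,C\le1$ and $H^2\le DC$.

**Theorem 1.** *The closure of the set of triples $(D,C,H)$, over all networks with $0<p<1$, is the convex body defined by $D,C\ge0$, $H^2\le DC$ and*
$$
D+C\le1,\qquad D+H\le1,\qquad C+H\le1,\qquad D+C-H\le1. \tag{4}
$$
*Every layered network satisfies $D+C-H=1$.*

In particular $-1/3\le H\le1/2$, and both constants are sharp. Finite unweighted networks give the same closure, since a large random sample from $W$ has nearly the same degree moments.

To prove (4), take the inequality $a+b\le1+ab$, valid for $a,b\in[0,1]$. It implies
$$
W(x,y)(a+b)\le W(x,y)+ab. \tag{5}
$$
Integrate (5) with $(a,b)$ equal in turn to
$$
(d^{\rm in}(x),d^{\rm out}(y)),\qquad (d^{\rm out}(x),d^{\rm out}(y)),\qquad (d^{\rm in}(x),d^{\rm in}(y)).
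$$
The right side integrates to $p+p^2$ each time, which gives the first three bounds.

For the fourth, take $(a,b)=(W(z,y),W(x,z))$ and integrate over $z$ as well. The result is
$$
q_{\rm div}+q_{\rm con}+2p^2\le p+q_{\rm ch}+p^2 .
$$
In a layered network this last case of (5) is an equality. A chain $y\to z\to x$ implies $y\to x$, and $y\to x$ implies $y\to z$ or $z\to x$.

Appendix A shows that there are no further constraints.

## 4 Minimal correlation in networks of excitatory cells

### 4.1 First theory: second order in the coupling

All terms of (1) are nonnegative. Keeping those of order at most two gives
$$
S\ge1+2gp+g^2J,\qquad J=\int d^{\rm out}(d^{\rm out}+2d^{\rm in})=3p^2+q_{\rm div}+2q_{\rm ch}. \tag{6}
$$
This is the truncation of [1]. As $g\to0$ its error is $O(g^3)$, uniformly over networks. We first minimize $J$. Put
$$
\rho=\frac{\sqrt7-1}{3}\approx0.549,\qquad \kappa=\frac{2(\sqrt7-2)}{3}\approx0.431.
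$$

**Proposition 2.** *Every network satisfies*
$$
q_{\rm div}+2q_{\rm ch}\ge-\kappa\,p(1-p).
$$
*Equality is attained for each $p\in[3-\sqrt7,\sqrt7-2]$, by the following network. Define $t\in[0,1]$ by $(1+\rho)p=\rho+(1-\rho)t$. For $j\ge0$, take*

- *the recurrent layers $(t-t\rho^j,\ t-t\rho^{j+1})$, and*
- *the feedforward layers $(t+(1-t)\rho^{j+1},\ t+(1-t)\rho^j)$.*

*Proof.* The constants satisfy $\kappa=(1+\kappa)\rho^2$ and $2-\kappa=2(1+\kappa)\rho$. Hence
$$
q_{\rm div}+2q_{\rm ch}+\kappa p(1-p)=(1+\kappa)\operatorname{var}(d^{\rm out}+\rho\,d^{\rm in})+\kappa p(1-p)(1-D-C+H). \tag{7}
$$
Both terms on the right are nonnegative, and the second vanishes for layered networks.

On a layer $(\alpha,\beta)$, the pair $(d^{\rm out},1-d^{\rm in})$ equals $(\alpha,\beta)$ if the layer is feedforward and $(\beta,\alpha)$ if it is recurrent. The stated network therefore satisfies $d^{\rm out}-t=\rho(1-d^{\rm in}-t)$ almost everywhere. So the first term vanishes too. Integrating this relation gives the stated value of $p$. ∎

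Outside this interval, finitely many layers suffice. Define
$$
b(a)=\tfrac32+\sqrt{\tfrac32\left(a-\tfrac23\right)^2+\tfrac1{12}} .
$$
For $n\ge2$ and $a\in[\frac12,1)$, set
$$
x_0=a,\qquad x_1=1,\qquad x_{j+1}=x_j\,b(x_{j-1}/x_j).
$$
Let $F(n,a)$ be the network with $n$ feedforward layers whose sizes, from bottom to top, are proportional to $x_j-x_{j-1}$.

**Proposition 3.** *Each $p\in(0,3-\sqrt7)$ is the connection probability of exactly one network $F(n,a)$. This network minimizes $q_{\rm div}+2q_{\rm ch}$ among all networks with that $p$. It has two layers exactly when*
$$
p\le p_2:=\frac{10+\sqrt2}{49},
$$
*and its number of layers tends to infinity as $p\uparrow3-\sqrt7$.*

The proof is in Appendix E. Replacing $W$ by $1-W$ exchanges $p$ with $1-p$ and preserves the three motif frequencies. The two propositions therefore give the second order minimum for every $p$.

### 4.2 Full theory: motifs of all orders

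Identity (7) says nothing about larger motifs. A variational argument shows that the layered structure persists when all of them are included.

**Theorem 4.** *Let $g>0$ and $0<p<1$, and suppose some stable network has connection probability $p$. Then $S$ attains its minimum among networks with this $p$. Every minimizer is, up to relabeling, a layered network of one of three types.*

- **(F)** *There are finitely many layers, all feedforward.*
- **(R)** *There are finitely many layers, all recurrent.*
- **(∞)** *There is a point $t_*\in[0,1]$ with only recurrent layers below it and only feedforward layers above it. The layers accumulate at $t_*$ and nowhere else. If $0<t_*<1$, they accumulate from both sides.*

*In type (∞), the ratio of successive layer sizes on approaching $t_*$ from either side tends to the positive root $\rho_\theta$ of*
$$
(1+\theta)\rho_\theta^2+2\theta\rho_\theta=1.
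$$
*Here*
$$
\theta=\frac{X_*^2}{2\left(X_*^2+g\int_{t_*}^1v^2\right)}\in\left(0,\tfrac12\right],\qquad X_*=1+g\int_0^{t_*}v .
$$

The proof is in Appendices B and C. As $g\to0$ we have $\theta\to1/2$, and $\rho_\theta$ tends to the ratio in Proposition 2.

The infinite type occurs at every coupling strength, as we prove in Appendix D.

**Theorem 5.** *In each of the following cases stable networks exist, and every minimizer of $S$ is of type (∞):*

1. *$g>0$ is arbitrary and $|2p-1|\le\dfrac1{25(1+g)^2}$;*
2. *$3-\sqrt7<p<\sqrt7-2$ and $g$ is sufficiently small, depending on $p$.*

For sparser networks we can give the exact minimum.

**Corollary 6.** *Let $0<p\le p_2$ and $s=\frac12\left(1-\sqrt{1-4p}\right)$. For every $g>0$,*
$$
\min S=1+2gp+g^2ps .
$$
*Up to relabeling, the only minimizer has two feedforward layers, the lower one of size $s$.*

*Proof.* This network has $J=ps$, which is minimal by Proposition 3. It contains no chains, so (6) is an equality for it. It therefore minimizes $S$.

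Any other minimizer must also give equality in (6), so it has $\mu_{2,1}=0$. By Theorem 4 it is layered. A recurrent layer, or a third layer, would make $\mu_{2,1}$ positive. So there are two feedforward layers, and $J$ is least when the smaller one is below. ∎

For example, at $p=0.2$ and $g=4$ a regular network has $S=25$. The minimum is about $3.48$.

## 5 Discussion

### Summary

At fixed connection probability, the least correlated excitatory wiring sorts the cells into a hierarchy. Two layers suffice when connections are sparse. Near $p=1/2$, no finite number of layers is optimal. Neither is the continuous hierarchy $W=1_{\{x<y\}}$, although by Theorem 1 it has the fewest two-step chains possible at $p=1/2$.

### Relationship to other studies

The expansion of covariances in motifs is developed in [1, 2, 3, 5]. That work computes or approximates the correlation of given networks. Noise-minimizing architectures have been studied for coupled oscillators [6]. In economics, $v$ is the Katz–Bonacich centrality. Maximizing the sum of its squares over undirected graphs leads to nested split graphs [7].

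The closest mathematical work concerns zero–one matrices with a given number of ones. Katz [8] maximized the number of two-step chains. Brualdi and Solheid [9] studied the minimum of that number and of the spectral radius. Our first step, rearranging a network into a staircase, follows an idea of Schwarz [10]. We know of no earlier treatment of the minimum of $J$ or of $S$.

For symmetric networks, the first three bounds in (4) reduce to the limiting form of de Caen's inequality [11]. The fourth uses the counting argument behind Goodman's triangle bound [12]. The content of Theorem 1 is that these directed bounds form a complete list.

Extremal graph limits with infinitely many parts are known from the theory of finitely forcible graphons [13]. The geometric accumulation of layers also resembles Fuller's chattering in optimal control [14].

### Limitations

We assume excitatory connections and identical linear responses, so firing rates must be held fixed as the wiring changes. We minimize the average covariance. Its relation to the average correlation coefficient is the approximate one described in [1].

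For $p>p_2$ and general $g$, we have determined the form of the minimizers but not their individual layer sizes or their uniqueness. Theorem 5 gives sufficient conditions for infinitely many layers, not the exact range. Theorem 1 takes the union over $p$ and does not describe the region at each fixed $p$.

## Appendix A. Completion of the proof of Theorem 1

Replacing $W$ by $p+c(W-p)$, with $0\le c\le1$, multiplies $(D,C,H)$ by $c^2$. It is therefore enough to approximate a multiple, by a factor at least one, of each nonzero point of the body.

**The case $H\ge0$.** Take disjoint sets of "hub" cells with measures $\varepsilon m_i$. A hub of kind $i$ sends connections of strength $a_i$ to all non-hubs and receives connections of strength $b_i$ from them. There are no other connections. As $\varepsilon\to0$, the normalized triple tends to
$$
\frac{\sum_i m_i\,(a_i^2,\ b_i^2,\ a_ib_i)}{\sum_i m_i(a_i+b_i)}. \tag{8}
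$$

- If $H\le\min(D,C)$, use $(a,b)=(1,1),(1,0),(0,1)$ with weights $H$, $D-H$, $C-H$. This gives $(D,C,H)/(D+C)$.
- If $H>C$, then $C>0$ because $H^2\le DC$. Use $(1,C/H)$ and $(1,0)$ with weights $H^2/C$ and $D-H^2/C$. This gives $(D,C,H)/(D+H)$.
- The case $H>D$ is symmetric.

By (4), each denominator is at most one.

**The case $H<0$.** We must cover the face
$$
\Phi=\{D,C\ge0,\ H\le0,\ H^2\le DC,\ D+C-H=1\}.
$$
It is a convex planar region, bounded by its segment $H=0$ and by the arc
$$
\Gamma(u)=\frac{(u^2,1,-u)}{1+u+u^2},\qquad 0\le u\le\infty .
$$

For $u\in(0,1)$ and $c\in[0,1]$, put $u_-=u\min(1,2c)$ and $u_+=u\min(1,2-2c)$. Take feedforward layers whose sizes, from bottom to top, are proportional to
$$
\dots,\ u_-^2,\ u_-,\ 1,\ u_+,\ u_+^2,\ \dots
$$
The triple of this network lies in the plane of $\Phi$ and is continuous in $(u,c)$. Its boundary values are as follows, with limits uniform in $c$.

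- At $c=1$ we have $d^{\rm out}=u(1-d^{\rm in})$, so the triple is $\Gamma(u)$.
- At $c=0$ it is likewise $\Gamma(1/u)$.
- As $u\to1$ the network tends to $1_{\{x<y\}}$, and the triple tends to $\Gamma(1)$.
- As $u\to0$ the computation (8) gives the limit $(u_+,u_-,0)/(u_++u_-)$.

The map thus extends continuously to the closed square, and it carries the boundary of the square once around $\partial\Phi$. Its image contains $\Phi$, by invariance of the winding number. ∎

## Appendix B. Proof of Theorem 4: layered structure

### B.1 Rearrangement and existence

Let $W$ be stable, and let $V$ be the right-continuous nondecreasing rearrangement of $v$. Put
$$
X(t)=1+g\int_0^tV,\qquad d=X^{-1}\circ V,\qquad W_d(x,y)=1_{\{x<d(y)\}} .
$$
For a given out-degree, the integral in (2) is smallest when $y$ projects to the cells with the smallest values of $v$. Hence
$$
X(d^{\rm out}(y))\le v(y)\le X(1). \tag{9}
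$$
In particular $d$ is well defined. It is nondecreasing, and $V=X\circ d$ solves (2) for $W_d$. Therefore
$$
S(W_d)=S(W),\qquad p(W_d)=\int X^{-1}(v)\ge p(W).
$$

Now minimize $S$ subject to $p(W)\ge p$. We may take a minimizing sequence of the form $W_d$. By Helly's theorem a subsequence converges in $L^1$. Each $\mu_{n,m}$ is continuous in $L^1$, so Fatou's lemma applied to (1) shows that the limit is a minimizer.

Multiplying a network by a constant below one strictly lowers $S$. So every minimizer has connection probability exactly $p$.

If $W$ is any minimizer, then so is $W_d$, and the first inequality of (9) is an equality almost everywhere. We study $W_d$ and return to $W$ at the end.

### B.2 First variation

Let $r=(I-gW_d)^{-1}V$, so that
$$
r(y)=V(y)+g\int_{\{z:\,d(z)>y\}}r(z)\,dz. \tag{10}
$$
This function is positive and bounded. Differentiating (2) in a bounded direction $\delta W$ gives
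$$
\delta S=2g\iint\delta W(x,y)\,V(x)r(y)\,dx\,dy. \tag{11}
$$
The networks with connection probability $p$ form a convex set, so $W_d$ minimizes $\iint W'(x,y)V(x)r(y)$ over this set. Hence there is a number $\lambda>0$ such that, for almost every $(x,y)$,
$$
V(x)r(y)\le\lambda\ \text{ if }x<d(y),\qquad V(x)r(y)\ge\lambda\ \text{ if }x>d(y). \tag{12}
$$

The next lemma says that cells with the same inputs have the same outputs.

**Lemma 7.** *If $d$ takes no value in an open interval $I\subset(0,1)$, then $d$ is constant on $I$.*

*Proof.* By (10), $r-V$ is constant on $I$. Suppose $d$ is not constant there. Choose $y<y'$ in $I$ with $d(y)<d(y')$, such that (12) holds at both points for almost every $x$. Then $V(y)<V(y')$, so $r(y)<r(y')$. But for almost every $x\in(d(y),d(y'))$, (12) gives $V(x)r(y')\le\lambda\le V(x)r(y)$. This is a contradiction. ∎

### B.3 A monotone quantity

Call $t\in[0,1]$ a *cut* if $d\le t$ on $(0,t)$ and $d\ge t$ on $(t,1)$. Both $0$ and $1$ are cuts. Define the continuous functions
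$$
Y(t)=g\int_t^1r,\qquad Z(t)=X(t)\big(X(t)+Y(t)\big).
$$

At a cut $t$, let $W_+$ be the restriction of $W_d$ to $(t,1)^2$. On $(t,1)$ we have $V-gW_+^TV=X(t)$ and $r-gW_+r=V$. Pair the first equation with $r$ and the second with $V$. The left sides agree, so
$$
X(t)Y(t)=g\int_t^1V^2. \tag{13}
$$
For cuts $\alpha<\beta$ we have $V\le X(\beta)$ on $(\alpha,\beta)$. It follows that
$$
Z(\beta)-Z(\alpha)=g\int_\alpha^\beta V\,\big(X(\alpha)+X(\beta)-V\big)>0. \tag{14}
$$

We use two consequences of (12).

**(a)** Let $\alpha$ be a cut with $d(\alpha+)=\alpha$. Then $\lambda\le Z(\alpha)$.

Indeed, unconnected pairs have positive measure in every square $(\alpha,\alpha+\varepsilon)^2$. There $r\le V+Y(\alpha)$, and $V\to X(\alpha)$ as $\varepsilon\to0$.

**(b)** Let $\beta$ be a cut with $d(\beta-)=\beta$. Then $\lambda\ge Z(\beta)$.

Here connected pairs have positive measure in every square $(\beta-\varepsilon,\beta)^2$. There $r\ge V+Y(\beta)$, and $V\to X(\beta)$.

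### B.4 The gaps between cuts are layers

A point $t$ that is not a cut satisfies either $d(t+)<t$ or $d(t-)>t$. These two conditions define disjoint open sets. So the cuts form a closed set, and one of the two conditions holds throughout each gap $(\alpha,\beta)$ between cuts.

Suppose $d(t+)<t$ on the gap. Then $d(\alpha+)=\alpha$, so $\lambda\le Z(\alpha)$ by (a). Put $c=d(\beta-)$. By (b) and (14) we cannot have $c=\beta$, so $\alpha\le c<\beta$. Since $d$ takes no value in $(c,\beta)$, Lemma 7 gives $d=c$ on that interval. Then $d(c+)=c$, which forces $c=\alpha$. The gap is a feedforward layer.

Suppose instead that $d(t-)>t$ on the gap. Then $d(\beta-)=\beta$, so $\lambda\ge Z(\beta)$ by (b). Put $c=d(\alpha+)$. By (a) and (14), $\alpha<c\le\beta$. Lemma 7 gives $d=c$ on $(\alpha,c)$. Then $d(c-)=c$, which forces $c=\beta$. The gap is a recurrent layer.

Applying (12) to pairs of cells within a layer $(\alpha,\beta)$ now gives strict inequalities:
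$$
\begin{aligned}
&\text{feedforward:}&&V=X(\alpha),\quad r=X(\alpha)+Y(\beta),\quad \lambda\le Vr<Z(\alpha);\\
&\text{recurrent:}&&V=X(\beta),\quad r=X(\beta)+Y(\alpha),\quad \lambda\ge Vr>Z(\beta).
\end{aligned} \tag{15}
$$

### B.5 The three types

Suppose cuts accumulate at $t$, and take cuts $t_1<t_2<t_3$ near $t$. On $(t_1,t_3)$ we have
$$
X(t_1)\le V\le X(t_3),\qquad Y(t_3)\le r-V\le Y(t_1).
$$
Both connected and unconnected pairs have positive measure in $(t_1,t_3)^2$. Letting the three cuts tend to $t$ in (12) gives $Z(t)=\lambda$. By (14) there is at most one such point, $t_*$. The cuts are therefore countable, and $W_d$ is layered.

If there is no accumulation point, there are finitely many layers. By (14) and (15), layers of different kinds cannot be adjacent. This gives type (F) or (R).

If $t_*$ exists, (14) and (15) show that each feedforward layer has $\alpha>t_*$ and each recurrent layer has $\beta<t_*$. No layer has $t_*$ as an endpoint. This gives type (∞).

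Finally we return to $W$. By (15), $V$ takes different constant values on different layers. So the level sets of $v$ have the same measures as the layers. Equality in (9) forces almost every cell of $W$ to project to exactly the level sets that the corresponding layer of $W_d$ projects to. Thus $W$ is $W_d$ up to relabeling. ∎

## Appendix C. Proof of Theorem 4: the limiting ratio

Consider a minimizer of type (∞). By (13) and $Z(t_*)=\lambda$, we have $X_*^2=2\theta\lambda$.

**Stationarity.** We claim that $S-2g\lambda p$ is stationary when the boundary between two adjacent layers moves.

On functions that are constant on layers, $W^T$ is a bounded operator. It depends smoothly on any finite set of layer sizes and of connection strengths between layers. Hence so does $S$.

Near $t_*$ there are both connected and unconnected pairs of layers with $V(x)r(y)$ arbitrarily close to $\lambda$. By (11), weakening or strengthening such a pair changes $p$ in either direction, with $\delta S/\delta p$ arbitrarily close to $2g\lambda$. If a boundary move lowered $S-2g\lambda p$ to first order, we could restore $p$ in this way and still lower $S$. This proves the claim.

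**Two adjacent layers.** Let $t_0,t_1,t_2$ be consecutive cuts on one side of $t_*$, in order of increasing distance from it. Put
$$
\sigma=g(t_1-t_0),\qquad \sigma'=g(t_2-t_1),\qquad R=(1+\sigma)(1+\sigma'),
$$
$$
U=X(t_0),\qquad \tau=g\int_{t_2}^1V^2 .
$$
The numbers $\sigma,\sigma'$ are negative on the recurrent side.

On both sides, the value of $V$ on a layer is the value of $X$ at the end nearer to $t_*$. Therefore $X(t_1)=U(1+\sigma)$ and $X(t_2)=UR$. Also
$$
G:=g\int_{t_0}^{t_2}V^2=U^2\big[\sigma+\sigma'(1+\sigma)^2\big],\qquad Z(t_0)=U^2+G+\tau .
$$

Moving $t_1$ leaves $v$ unchanged below the two layers and multiplies it by a constant above them.

- On the feedforward side, $U$ is fixed, $\tau\propto R^2$, and $gS=G+\tau+\text{const}$.
- On the recurrent side, $UR$ is fixed, $G+\tau\propto U^2$, and $gS=\tau+\text{const}$.

Differentiate in $\sigma$ with $\sigma+\sigma'$ fixed. With the upper sign on the feedforward side,
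$$
(gS)'=\pm\Big\{U^2\big[2(\sigma'-\sigma)+\sigma(2\sigma'-\sigma)\big]+\frac{2\tau(\sigma'-\sigma)}{R}\Big\},\qquad (g^2p)'=\pm(\sigma'-\sigma).
$$
Writing $M=U^2+\tau/R-\lambda$, stationarity becomes
$$
U^2\sigma(2\sigma'-\sigma)+2(\sigma'-\sigma)M=0. \tag{16}
$$

We also have two inequalities:
$$
|\sigma|\le|\sigma'|,\qquad \sigma\,(M+U^2\sigma)\le0. \tag{17}
$$
For the first, exchange the two layers. This preserves $p$ and changes $gS$ by $U^2\sigma\sigma'(|\sigma'|-|\sigma|)$, which cannot be negative. For the second, apply (12) with $x$ in the nearer layer and $y$ in the farther one. By (13) and (15), $V(x)r(y)=U^2(1+\sigma)+\tau/R$.

**Passing to the limit.** Put
$$
h=g(t_1-t_*),\qquad a=\frac{t_0-t_*}{t_1-t_*},\qquad b=\frac{t_2-t_*}{t_1-t_*},
$$
so that $\sigma=h(1-a)$ and $\sigma'=h(b-1)$. As the layers approach $t_*$, we have $U^2\to2\theta\lambda$. Using (14),
$$
M=Z(t_0)-\lambda-Z(t_0)(\sigma+\sigma')+O(h^2b^2)=\lambda h\,\big[2\theta a-b+a+o(b)\big].
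$$
Substituting in (16) gives
$$
(b-1-\theta)^2=Q(a)+o(b^2),\qquad Q(a)=(1+\theta)\Big(a-\frac1{1+\theta}\Big)^2+\frac{\theta^3}{1+\theta}.
$$
In particular $b$ stays bounded.

The inequalities (17) give $b-1\ge1-a$ and $b-a\ge2\theta-o(1)$. Hence $b\ge1+\theta-o(1)$, which selects the larger root:
$$
\frac1b=\psi(a)+o(1),\qquad \psi=\frac1{1+\theta+\sqrt Q}.
$$
The map $\psi$ sends $[0,1]$ into $(0,1)$, and $|\psi'|\le(1+\theta)^{-3/2}<1$. Its fixed point solves
$$
(a-1)^2\big[(1+\theta)a^2+2\theta a-1\big]=0,
$$
so it is $\rho_\theta$.

Let $a_k$ be the ratio of the distances from $t_*$ of the two ends of the $k$th layer, counted toward $t_*$. We have shown that $a_k=\psi(a_{k+1})+o(1)$. Thus $L=\limsup|a_k-\rho_\theta|$ satisfies $L\le(1+\theta)^{-3/2}L$, so $L=0$. The ratios of layer sizes have the same limit. ∎

## Appendix D. Proof of Theorem 5

**Case 1.** Put $u=g\sqrt{|2p-1|}$, so that $u\le g/(5(1+g))<1/5$.

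Stable networks exist. For $p\le1/2$, take $2p\,1_{\{x<y\}}$. For $p>1/2$, take $1_{\{x<y\}}$ and fill in the square $(0,\sqrt{2p-1})^2$. This network has $v\le e^g/(1-u)$.

Suppose a minimizer has finitely many layers, with sizes $s_1,\dots,s_n$ from bottom to top. Then $n\ge2$, and $g^2\sum s_j^2=u^2$ by (3). Let $X_j$ be the value of $X$ at the top of layer $j$, so that $X_0=1$ and $X_n\ge1+g$. We show that for both finite types
$$
\tfrac12\big(1-X_n^{-2}\big)<\sqrt5\,u+\tfrac12u^2. \tag{18}
$$
This is a contradiction. The left side is at least $g/(2(1+g))$, while the right side is at most $\frac52u\le g/(2(1+g))$.

*Type (F).* Here $X_j=X_{j-1}(1+gs_j)$. The top layer projects to the one below it, so (12) and the Cauchy–Schwarz inequality give
$$
\lambda\ge X_{n-2}X_{n-1}\ge X_n^2\,e^{-g(2s_n+s_{n-1})}\ge X_n^2\big(1-\sqrt5\,u\big).
$$
By (13) and (15),
$$
\lambda<Z(0)=1+gS=1+\sum_jX_{j-1}(X_j-X_{j-1})\le\tfrac12\big(1+X_n^2\big).
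$$
Together these give (18).

*Type (R).* Here $X_{j-1}=X_j(1-gs_j)$. Layer 1 does not project to layer 2, so (12), (13) and (15) give
$$
X_n^2=Z(1)<\lambda\le X_2(X_1+gS).
$$
We have $1/X_2\ge1-g(s_1+s_2)$ and $X_1\le1+gs_1X_n^2$. Also
$$
gS=\sum_jX_j(X_j-X_{j-1})\le\tfrac12\big(X_n^2-1\big)+\tfrac12u^2X_n^2 .
$$
Combining these gives $\frac12(1-X_n^{-2})<g(2s_1+s_2)+\frac12u^2$, and (18) follows.

**Case 2.** For $g<1$ every network is stable. By the error bound in (6), a minimizer of $S$ has $J$ within $O(g)$ of its minimum. Proposition 2 and (7) then give
$$
\operatorname{var}(d^{\rm out}+\rho\,d^{\rm in})=O(g).
$$
The mean of $d^{\rm out}+\rho\,d^{\rm in}$ is $\rho+(1-\rho)t$, with $t\in(0,1)$ as in Proposition 2.

In type (F) we have $d^{\rm out}(y)\le y$ and $d^{\rm in}(y)\le1-y$. The cells $y<t$ alone then contribute at least $(1-\rho)^2t^3/3$ to the variance. In type (R) both inequalities are reversed, and the cells $y>t$ contribute at least $(1-\rho)^2(1-t)^3/3$. Neither is possible for small $g$. ∎

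## Appendix E. Proof of Proposition 3

Fix $\xi\in(0,1)$. We minimize $J-2(1-\xi)p$ over all networks. By Theorem 4 and the error bound in (6), as $g\to0$, layered networks give the same infimum.

**Reduction to finite partitions.** Shift the cells to the interval $[\xi,\xi+1]$. Apart from terms that telescope to a constant, a feedforward layer $(x,x+s)$ contributes
$$
\tfrac13s^3-xs^2 .
$$
Making it recurrent adds $s^2(2x+s)>0$. So we need only feedforward layers and, by approximation in $L^1$, only finitely many.

Merging adjacent layers $(x,x+s)$ and $(x+s,x+s+s')$ changes the total by
$$
ss'(s+2s'-2x). \tag{19}
$$
This is negative if $s+s'<\xi$. We may therefore assume there are at most $2/\xi+1$ layers, and the minimum is attained by compactness.

**Conditions on a minimizer.** Let $\xi=x_0<\dots<x_n=\xi+1$ be a minimizing partition, and put $a_j=x_{j-1}/x_j$.

Splitting a thin piece from the bottom of a layer cannot lower the total. By (19) this gives $a_j\ge1/2$. Since $x_0/x_n<1/2$, it follows that $n\ge2$.

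Moving the boundary between two layers gives
$$
(s'-s)(s+2s'-2x)=ss'. \tag{20}
$$
With $a=a_j$ and $b=1/a_{j+1}$, this reads
$$
\left(b-\tfrac32\right)^2=\tfrac32\left(a-\tfrac23\right)^2+\tfrac1{12}.
$$
Merging the two layers cannot lower the total, so (19) gives $b\ge(1+3a)/2\ge5/4$. The smaller root is at most $\frac32-\frac1{\sqrt{12}}<\frac54$. Therefore $a_{j+1}=1/b(a_j)$, and the minimizer is $F(n,a_1)$. It satisfies
$$
\Pi_n(a_1):=a_1a_2\cdots a_n=\frac{\xi}{1+\xi}. \tag{21}
$$

**Uniqueness.** On $[\frac12,1]$ we have $\frac32<b\le2$, $b(1)=2$ and $|b'|\le1$. Hence $b(a)\ge1+a\ge2a$, and
$$
\left|\frac{d\log a_{j+1}}{d\log a_j}\right|\le\frac12 .
$$
It follows that
$$
\frac{d\log\Pi_n}{d\log a_1}\ge1-\sum_{j=1}^{n-1}2^{-j}>0 .
$$
Moreover $\Pi_2(1)=\frac12$, $\Pi_{n+1}(1)=\Pi_n(\frac12)$, and $\Pi_n\to0$. So (21) is a bijection between the pairs $(n,a_1)$ and the values $\xi\in(0,1)$.

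Each $F(n,a)$ is thus the unique minimizing finite partition for its $\xi$. In particular, it minimizes $J$ among all networks with the same $p$.

**The range of $p$.** The minimizer depends continuously on $\xi$, because $F(n+1,a)\to F(n,\frac12)$ as $a\to1$.

As $\xi\to1$ we have $p\to0$. As $\xi\to0$ we have $n\to\infty$. The ratios $a_j$ converge, uniformly in $a_1$, to the fixed point $\rho$ of $1/b$. The minimizer therefore tends to the network of Proposition 2 with $t=0$, and $p\to3-\sqrt7$.

If two values of $\xi$ gave the same $p$, their minimizers would have the same $J$, and so would coincide. But (20), applied to the two lowest layers, recovers $\xi$ from their sizes. Hence $p$ is a continuous injective function of $\xi$, with range $(0,3-\sqrt7)$.

The two-layer range ends at $F(2,\frac12)$. Its lower layer has size $s=(4-\sqrt2)/7$, and $s(1-s)=(10+\sqrt2)/49$. ∎
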